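# Learning Which Context Matters: Linear Model Selection in Bandits with Exogenous and Reactive Contexts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A device that offloads recognition tasks can adapt its transmission setting to the observed contention and congestion, but it does not know in advance how much of this context is relevant. We show that the cost of not knowing depends on whether the contexts react to the device.

Suppose they do not. For every context sequence and every list of $M$ linear reward models, one algorithm has regret $\tilde O(\sqrt{NdK}+\varepsilon K\sqrt N)$ for all listed models simultaneously. Here $N$ is the number of settings, $K$ is the known horizon, $d$ and $\varepsilon$ are a model's dimension and uniform approximation error, and $\tilde O$ hides powers of $\log(KM)$. For fixed $N$, this is the minimax rate of a learner that is told the right model. No distributional or eigenvalue assumption is needed.

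If contexts may react to past settings and outcomes, this guarantee is impossible, and we determine the exact exponents. Take two settings and require regret $\tilde O(\sqrt K)$ when context is irrelevant. The best achievable regret is then $\tilde\Theta(S^{2/3}\sqrt K)$ for a table of $S\le K^{1/3}$ contexts, and $\tilde\Theta(d\sqrt K)$ for the hardest linear model of dimension $d\le\sqrt K$.

***Index Terms*** — contextual bandits, model selection, wireless contention, adaptive adversaries, regret lower bounds

## 1. INTRODUCTION

A mobile device that sends video to a cloud recognition service must choose a bitrate and a number of frames. The best choice may depend on the contention in the wireless network and the congestion at the server. Atan, Andreopoulos, Tekin and van der Schaar [1] model this as a contextual bandit and learn a separate setting for each pair of contention and congestion levels.

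Their experiments expose a dilemma. A learner that ignores context needs fewer attempts per recognition after 100 iterations (2.8 against 3.1). The contextual learner needs fewer after 1000 (1.9 against 2.4). Between these two learners lie many others, which use only contention, only congestion, or coarser levels of either. One would like a single learner that performs as if it knew which description is adequate.

The obstacle is exploration. A rich description calls for more exploration than a simple one can afford, and the learner must notice the need before paying for it.

The authors of [1] also argue that a device is too small to influence contention or congestion. That assumption has no effect on the minimax rate when the model is known. We show that it is decisive when the model must be selected.

### 1.1. Relation to Prior Work

Foster, Krishnamurthy and Luo [2] studied selection among nested linear models. For fixed $N$ and i.i.d. contexts satisfying an eigenvalue condition, they obtained regret $\tilde O(d^{1/3}K^{2/3})$ or $\tilde O(K^{3/4}+\sqrt{dK})$, leaving the rate $\sqrt{dK}$ open. Chatterji, Muthukumar and Bartlett [3] obtained optimal rates for a context-free model against a linear one when the features of every arm are diverse. Muthukumar and Krishnamurthy [4] removed diversity at a slower rate, and noted that the optimal rate was open even for these two models. General methods for combining bandit algorithms [5, 6] give $d\sqrt K$.

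There are also negative results. Marinov and Zimmert [7] ruled out free selection among general finite classes. Zhu and Nowak [8] ruled it out for linear models with many arms, so some dependence on $N$ is necessary. For nonparametric rewards, the methods of [6, 9] adapt to unknown relevant variables at suboptimal rates. Gur, Momeni and Wager [10] showed that the fast rates available under a margin condition cannot in general be attained with unknown smoothness.

We use several existing tools. Inverse-gap sampling and its reduction to regression are due to Abe and Long [11] and Foster and Rakhlin [12]. That a $d$-dimensional signal can be detected with about $\sqrt d$ samples is used by Kong and Valiant [13], and it was brought to model selection in [2]. Inverse-gap sampling has been adapted to unknown misspecification in [14] and, through a test, in [15]. Adversaries that react to exploration appear in the switching-bandit bound of [7], and Lattimore [16] showed that adaptive covariates make linear inference harder.

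### 1.2. Contribution

Theorem 1 gives the rate $\sqrt{NdK}$ for arbitrary exogenous context sequences. The models may be non-nested and misspecified. For fixed $N$, this settles the question of [2, 4] up to logarithmic factors. It also yields simultaneous adaptation to unknown relevant variables and unknown smoothness at the margin-free minimax rate.

The idea is to measure the forecaster's error under the learner's own sampling distribution, on steps withheld from training. An error of order $\sqrt d$ can go unnoticed, and inverse-gap sampling converts that error into regret of order only $\sqrt{dK}$.

Theorems 2 and 3 give matching upper and lower bounds when contexts react. Table 1 summarizes the results.

**Table 1.** Optimal worst-case regret, up to logarithms, for $N=2$ when context-free instances must have regret $\tilde O(\sqrt K)$.

| | Exogenous contexts | Reactive contexts |
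|---|---|---|
| Table of $S\le K^{1/3}$ contexts | $S^{1/2}\sqrt K$ | $S^{2/3}\sqrt K$ |
| Hardest linear model, $d\le\sqrt K$ | $d^{1/2}\sqrt K$ | $d\sqrt K$ |

## 2. FORMALISM, ALGORITHM AND ANALYSIS

There are $N$ settings and a known horizon $K$, with $2\le N\le K$. At step $k$ the device sees a context $x_k$, selects a setting $a_k$, and receives a fresh Bernoulli outcome $y_k$ with unknown mean $\pi(x_k,a_k)$. An instance is *context-free* if $\pi(x,a)$ does not depend on $x$.

Contexts are *exogenous* if the sequence is fixed in advance. It is arbitrary and unknown to the device. By conditioning, this covers every process independent of the device's randomness and of the outcome noise. Contexts are *reactive* if $x_k$ is produced by a possibly randomized rule that may use $\pi$ and all earlier contexts, settings and outcomes.

**Definition 1 (Regret).** The regret is
$$R(K)=E\sum_{k=1}^K\Big[\max_a\pi(x_k,a)-\pi(x_k,a_k)\Big].$$

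**Definition 2 (Models).** The device is given $M$ feature maps $\phi_m(x,a)\in\mathbb R^{d_m}$ with $\|\phi_m\|\le1$. The unknown approximation error of model $m$ is
$$\varepsilon_m=\min_{\|\theta\|\le K}\ \sup_{x,a}\big|\pi(x,a)-\langle\theta,\phi_m(x,a)\rangle\big|.$$

A table with $S$ cells is the model with one indicator feature for each cell and setting. The case $S=1$ is the context-free model.

We write $L=\lceil128\ln(KM)\rceil$ and $J=\lfloor\log_2K\rfloor+2$, so that $J\le L$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1. Audited Contextual Learning

At step $k$ a forecaster supplies estimates $f_k(a)\in[0,1]$. Let $\hat a$ maximize $f_k$. For a parameter $\gamma>0$, the device samples from
$$p_k(a)=\frac1{N+\gamma(f_k(\hat a)-f_k(a))}\qquad(a\ne\hat a),\tag{1}$$
and gives the remaining probability to $\hat a$. Let $a_k^*$ be an optimal setting, and define
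$$e_k(a)=\pi(x_k,a)-f_k(a),\qquad \rho_k=\pi(x_k,a_k^*)-\sum_ap_k(a)\pi(x_k,a),\qquad \mathcal E=\sum_{k,a}p_k(a)e_k(a)^2 .$$
Then $R(K)=E\sum_k\rho_k$. The first two lemmas are standard [12].

**Lemma 1.** *At every step,*
$$\rho_k\le\frac{2N-1}\gamma+\Big[e_k(a_k^*)-\frac1{\gamma p_k(a_k^*)}\Big]-\sum_ap_k(a)e_k(a)\le\frac{2N}\gamma+\frac\gamma2\sum_ap_k(a)e_k(a)^2 .$$

*Proof:* Drop the index $k$ and put $g(a)=f(\hat a)-f(a)$. Then
$$\rho=\sum_ap(a)g(a)-g(a^*)+e(a^*)-\sum_ap(a)e(a).$$
By (1), $\sum_a p(a)g(a)\le(N-1)/\gamma$ and $\gamma g(a^*)\ge1/p(a^*)-N$. The latter also holds for $a^*=\hat a$, because $p(\hat a)\ge1/N$. This proves the first inequality. The second follows from two applications of $|v|\le t+v^2/(4t)$. ∎

**Lemma 2.** *There is a polynomial-time forecaster with the following property. Suppose each step is passed to it independently with probability $q\in\{1/2,1\}$. Then, for exogenous or reactive contexts and every $m$,*
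$$E[\mathcal E]\le Cd_mL+\varepsilon_m^2K .$$

*Proof:* For each model, run the Vovk–Azoury–Warmuth forecaster on the features $K\phi_m$ and clip its predictions to $[0,1]$. On every sequence of at most $K$ examples, its square loss exceeds that of any $\|\theta\|\le K$ by at most $1+d_m\ln(1+K^3)$ [17, Theorem 11.8]. Combining the $M$ forecasters by exponential weights adds at most $2\ln M$ [17, Section 3.3].

Take the minimizer $\theta$ of Definition 2. The conditional expected excess loss contributed by step $k$ is at least $q(\sum_ap_k(a)e_k(a)^2-\varepsilon_m^2)$. Summing over $k$ gives the claim. ∎

With $q=1$ and a fixed $\gamma$, these lemmas give
$$R(K)\le 2NK/\gamma+C\gamma d_mL\qquad\text{whenever }\varepsilon_m=0.\tag{2}$$
The best $\gamma$ depends on the unknown $d_m$. We tune it by auditing the forecaster.

We always have $\gamma\le K$, so $p_k(a)\ge1/(2K)$. A pair $(k,a)$ has *level* $j\in\{0,\dots,J-1\}$ if $2^{-j-1}<p_k(a)\le2^{-j}$.

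**Definition 3 (Audit Statistic).** Fix a set $I$ of steps, a model $m$ and a level $j$. Let $\psi_k(a)=(\phi_m(x_k,a),f_k(a))\in\mathbb R^{d_m+1}$ if $(k,a)$ has level $j$, and $\psi_k(a)=0$ otherwise. With $\Sigma^{-1/2}$ denoting the square root of the pseudoinverse, put
$$\Sigma=\sum_{k\in I}\sum_ap_k(a)\psi_k(a)\psi_k(a)^\top,\qquad z_k=(y_k-f_k(a_k))\,\Sigma^{-1/2}\psi_k(a_k),$$
$$U_{m,j}(I)=\sum_{k,k'\in I,\ k\ne k'}\langle z_k,z_{k'}\rangle .$$
Let $\eta_m=150J\sqrt{d_m+1}$. Given a budget $B$, the set $I$ *objects through $m$* if $U_{m,j}(I)>2B+\eta_m$ for some $j$.

---

**Algorithm: Audited Contextual Learning**

**Input:** $K$ and $\phi_1,\dots,\phi_M$.

**Initialization:** $B=1$; audit sets $I_1,\dots,I_L$ empty.

**For** $k=1,\dots,K$:

1. Observe $x_k$ and obtain $f_k$ from the forecaster of Lemma 2.
2. Draw $a_k$ from (1) with $\gamma=\sqrt{NK/B}$, and receive $y_k$.
3. With probability $1/2$, pass $(x_k,a_k,y_k)$ to the forecaster. Otherwise add $k$ to a uniformly random audit set.
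4. If, for some $m$, at least $L/2$ audit sets object through $m$, then double $B$ and empty all audit sets.

---

The steps played with one value of $B$ form a *phase*. The running time is polynomial in $K$ and $\sum_md_m$.

### 2.2. Analysis of Audited Contextual Learning

Fix $I$ and $m$, and write $D=d_m+1$, $\varepsilon=\varepsilon_m$ and $\eta=\eta_m$. Let $w_{k,j}$ be the sum of $p_k(a)e_k(a)^2$ over the settings $a$ for which $(k,a)$ has level $j$. Put $W_j=\sum_{k\in I}w_{k,j}$. Let $P_j$ be the sum of $p_k(a)$ over the level-$j$ pairs with $k\in I$.

For a given level, define
$$G_k=\sum_ap_k(a)\,\Sigma^{-1/2}\psi_k(a)\psi_k(a)^\top\Sigma^{-1/2}.$$
These positive semidefinite matrices sum to a projection of rank at most $D$. Call $k$ *exceptional* at this level if $\|G_k\|>1/2$. There are at most $2D$ such steps. Let $W_j^\circ$ be $W_j$ with them removed. Since $w_{k,j}\le1$, we have $W_j\le W_j^\circ+2D$.

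**Lemma 3.** *Suppose that $I$ and $(x_k,f_k,p_k)_{k\in I}$ are fixed, and that the pairs $(a_k,y_k)$ are independent with $a_k\sim p_k$. With probability at least $7/8$, every level satisfies*
$$\tfrac14W_j^\circ-\varepsilon^2P_j-\eta\le U_{m,j}(I)\le2W_j+\eta .\tag{3}$$

*Proof:* Fix $j$ and omit it. Let $\mu_k=Ez_k$ and $\mu=\sum_k\mu_k$. Then $EU=\|\mu\|^2-\sum_k\|\mu_k\|^2$.

Give the level-$j$ pairs the inner product with weights $p_k(a)$. By the least-squares formula, $\|\mu\|^2$ is the squared norm of the projection of $e$ onto the span of the coordinates of $\psi$. This span contains $\langle\theta,\phi_m\rangle-f$, which is uniformly within $\varepsilon$ of $e$. Hence
$$W-\varepsilon^2P\le\|\mu\|^2\le W.$$
Cauchy–Schwarz gives $\|\mu_k\|^2\le\|G_k\|w_k$, and $\|G_k\|\le1$. Therefore
$$\tfrac12W^\circ-\varepsilon^2P\le EU\le W.\tag{4}$$

Next,
$$U-EU=2\sum_k\langle z_k-\mu_k,\ \mu-\mu_k\rangle+\sum_{k\ne k'}\langle z_k-\mu_k,\ z_{k'}-\mu_{k'}\rangle .$$
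The two terms are uncorrelated. Since $|y_k-f_k(a_k)|\le1$, we have $\operatorname{Cov}(z_k)\preceq G_k$. The first term thus has variance at most
$$4\sum_k(\mu-\mu_k)^\top G_k(\mu-\mu_k)\le8\|\mu\|^2+8\sum_k\|\mu_k\|^2\le16W.$$
The second has variance at most $2\sum_{k\ne k'}\operatorname{tr}(G_kG_{k'})\le2D$. So $\operatorname{Var}U\le16W^\circ+34D$.

By Chebyshev's inequality, except with probability $1/(8J)$,
$$|U-EU|\le\sqrt{8J(16W^\circ+34D)}\le\tfrac14W^\circ+128J+17\sqrt{JD}\le\tfrac14W^\circ+\eta .$$
Combine this with (4) and take a union bound over the levels. ∎

Call $I$ *reliable for $m$* if (3) holds at every level.

**Lemma 4.** *Let $I$ lie in one phase. If $I$ is reliable for $m$ and does not object through $m$, then*
$$\sum_{k\in I}\rho_k\le\frac{2NK}\gamma+5\varepsilon K\sqrt N+8\gamma J(B+\eta)+2DJ .$$

*Proof:* Put $Q=8(B+\eta)$. By (3), $W_j^\circ\le Q+4\varepsilon^2P_j$ for every $j$. Discard the steps that are exceptional at some level, at a cost of at most $2DJ$. Apply the first inequality of Lemma 1 to the remaining steps.

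Let $n_j$ count the remaining steps for which $(k,a_k^*)$ has level $j$. Let $s_j$ count all level-$j$ pairs with $k\in I$, so that $P_j\le2^{-j}s_j$. Over these $n_j$ steps,
$$\sum e_k(a_k^*)^2\le2^{j+1}W_j^\circ\le2^{j+1}Q+8\varepsilon^2s_j.$$
By Cauchy–Schwarz,
$$\sum e_k(a_k^*)\le\sqrt{2^{j+1}Qn_j}+\varepsilon\sqrt{8s_jn_j}\le\frac{2^jn_j}\gamma+\frac{\gamma Q}2+\varepsilon\sqrt{8s_jn_j}.$$
The first term on the right is at most $\sum1/(\gamma p_k(a_k^*))$ over the same steps. Also $\sum_js_j\le NK$ and $\sum_jn_j\le K$. The bracketed terms of Lemma 1 therefore total at most $\gamma JQ/2+\varepsilon K\sqrt{8N}$.

Since $\sum_jP_j\le K$, the terms $-\sum_ap_k(a)e_k(a)$ total at most
$$\sqrt{K(JQ+4\varepsilon^2K)}\le K/\gamma+\gamma JQ/4+2\varepsilon K .$$
Adding the contributions proves the lemma. ∎

**Theorem 1.** *For every exogenous context sequence and every $\pi$, Audited Contextual Learning satisfies*
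$$R(K)\le CL^3\min_{m}\Big(\sqrt{Nd_mK}+\varepsilon_mK\sqrt N\Big).$$

*Proof:* We define two events of high probability and bound the regret on their intersection.

*Reliable audits.* Condition on the history at the start of a phase, and consider the run in which this phase is never ended. It agrees with the actual run until the phase ends. Condition further on all assignments in step 3 and on all data passed to the forecaster.

Because the contexts are exogenous, every $(x_k,f_k,p_k)$ is now fixed, and the audited pairs $(a_k,y_k)$ are independent with $a_k\sim p_k$. This is the only use of exogeneity. At a given step and for a given model, Lemma 3 shows that the $L$ audit sets are independently reliable with probability at least $7/8$. By Hoeffding's inequality, fewer than $L/4$ are unreliable, except with probability $e^{-L/32}$. We require this for all phases, steps and models.

*Representative audits.* The assignment of step $k$ is independent of $\rho_k$ and of the past. If $\chi_k$ indicates assignment to audit set $\ell$, then
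$$E[e^{-\chi_k\rho_k}\mid\text{past}]\le e^{-\rho_k/(4L)}.$$
By Markov's inequality, on any fixed interval of steps,
$$\sum\rho_k\le4L\Big(L+\sum\chi_k\rho_k\Big)\tag{5}$$
except with probability $e^{-L}$. We require this for all intervals and all $\ell$.

The two requirements fail with probability at most $K^2Me^{-L/32}+K^2Le^{-L}\le1/K$. Failure contributes at most 1 to the regret. Assume from now on that both hold.

*The budget stays small.* If a phase with budget $B$ is ended, at least $L/4$ audit sets are both reliable and objecting for the triggering model. By (3), each of them has $W_j>B$ at some level. The sets are disjoint, so $\mathcal E\ge LB/4$. The largest budget thus satisfies
$$B_{\max}\le1+8\mathcal E/L.\tag{6}$$
Since $\mathcal E\le K$, there are at most $L$ phases.

*Regret of a phase.* Fix $m$ and write $d=d_m$. We may assume $d\le K$, since otherwise the bound for $m$ is trivial. Just before the last step of a phase, fewer than $L/2$ sets object through $m$. Hence some set is reliable for $m$ and does not object. Apply Lemma 4 to this set, then (5), and add 1 for the last step. With $\gamma=\sqrt{NK/B}$, the phase contributes at most
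$$C\Big(L^2\sqrt{NKB}+L^3\sqrt{NKd/B}+L\varepsilon K\sqrt N+L^2d\Big).$$
Summing over $B=1,2,4,\dots,B_{\max}$ gives at most
$$C\Big(L^2\sqrt{NKB_{\max}}+L^3\sqrt{NKd}+L^2\varepsilon K\sqrt N\Big).$$
Finally, use (6). Lemma 2 and Jensen's inequality give $E\sqrt{1+8\mathcal E/L}\le C(\sqrt d+\varepsilon\sqrt K)$, which completes the proof. ∎

**Corollary 1.** *Given any $M$ partitions of the context space, one algorithm has the following guarantee for exogenous contexts. If a listed partition has $S$ cells, and each $\pi(\cdot,a)$ varies by at most $\varepsilon$ within each cell, then $R(K)=\tilde O(N\sqrt{SK}+\varepsilon K\sqrt N)$.*

*Proof:* Use the table of each partition, which has $d=NS$. Its parameter has norm at most $\sqrt{NS}$, which is at most $K$ whenever the bound is nontrivial. ∎

In the setting of [1], one can list every pair of quantization step sizes for contention and congestion, including those that discard either variable. For fixed $N$, the device then matches the minimax rate of the coarsest adequate description, up to logarithms.

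**Corollary 2.** *Let contexts be exogenous and lie in $[0,1]^n$. Suppose that $\pi$ depends on an unknown set of $s$ coordinates, with $1\le s\le\bar s$. Suppose also that each $\pi(\cdot,a)$ has $\beta$-Hölder norm at most $H$, with $0<\beta\le\bar\beta$. An algorithm that knows $\bar s$ and $\bar\beta$, but not $s$, $\beta$ or $H$, achieves*
$$R(K)=\tilde O\big(NK^{(\beta+s)/(2\beta+s)}\big).$$
*The hidden factor depends on $\bar s,\bar\beta,H$ and polylogarithmically on $nK$.*

*Proof:* List a model for each set of at most $\bar s$ coordinates and each dyadic mesh $h\in[1/K,1]$. It consists of a polynomial of degree at most $\lfloor\bar\beta\rfloor$ for each cube and setting. Then $\ln M=O(\bar s\ln(nK))$.

On the correct coordinates, Taylor's theorem gives $d=O(Nh^{-s})$ and $\varepsilon=O(h^\beta)$, with parameter norm $O(\sqrt d)$. Take $h$ within a factor two of $K^{-1/(2\beta+s)}$ and apply Theorem 1. The norm constraint holds unless $K=O(N)$, in which case the claim is trivial. ∎

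Without a margin condition, this exponent is minimax optimal even when the coordinates and the smoothness are known [18, 19].

## 3. REACTIVE CONTEXTS

Throughout this section $N=2$, and there are $M=2$ models: the context-free model and a richer one. An algorithm has *context-free regret $R_0$* if $R(K)\le R_0$ for every context-free instance and every reactive rule. Some such instance forces regret of order $\sqrt K$, so $R_0\approx\sqrt K$ is the most one can ask.

### 3.1. Tables

The lower bound uses a rule that withdraws a context before evidence about it can accumulate.

**Lemma 5.** *Suppose there are $S$ contexts and an algorithm has context-free regret $R_0\ge S$. Then some instance and reactive rule force $R(K)\ge cKS^{2/3}/R_0$.*

*Proof:* Let $\kappa$ be a small absolute constant, and set
$$\tau=\kappa S^{-2/3},\qquad n=\lceil S^{4/3}\rceil,\qquad h=\Big\lceil\frac{256R_0^2}{\kappa S^2}\Big\rceil,\qquad u=\sqrt{\tau/h}.$$
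Then $n\tau^2\le2\kappa^2$, $n\sqrt\tau\le2\sqrt\kappa S$ and $nhu\ge16R_0$. Since $R_0\ge S$, we also have $u\ge\kappa S^{2/3}/(23R_0)$.

Setting 1 always has mean $(1+u)/2$. In the *null* instance, setting 2 has mean $1/2$. In the *alternative*, it has mean $1/2+u\sigma_x$ in context $x$, where the signs $\sigma_x$ are independent and uniform.

*The rules.* Present the contexts in order, repeating the current one until it is retired. Divide the plays of setting 2 into batches of $h$. Let $\ell_\pm(v)$ be the probability of a batch outcome $v$ under mean $1/2\pm u$. After each batch, keep the current context with probability
$$\frac{\min(\ell_+(v),\ell_-(v))}{\ell_{\sigma_x}(v)}\ \text{ in the alternative},\qquad\frac{2\min(\ell_+(v),\ell_-(v))}{\ell_+(v)+\ell_-(v)}\ \text{ in the null}.$$
Otherwise retire it. If all $S$ contexts are retired, repeat the last one. A *record* consists of $v$ and the decision to keep or retire.

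*The records are nearly uninformative.* In the null, records are i.i.d. with a law $\mathsf P$. For the alternative, imagine an unlimited supply of contexts, which changes nothing before the $S$-th retirement. If the current sign is uniform, then each sign occurs together with outcome $v$ and the decision to keep with probability $\frac12\min(\ell_+(v),\ell_-(v))$. So the sign is again uniform after a decision to keep, and it is fresh after a retirement.

Records in the alternative are therefore i.i.d. with a law $\mathsf Q$. Given $v$, the decision has the same law under $\mathsf Q$ as under $\mathsf P$. Hence
$$E_{\mathsf P}\Big[\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2\Big]=\frac{(1+4u^2)^h+(1-4u^2)^h}2\le\cosh(4\tau)\le e^{8\tau^2}.$$
It follows that $\mathsf P^n$ and $\mathsf Q^n$ are at total variation distance $O(\kappa)$.

*Three unlikely events.* We bound their probabilities under $\mathsf Q$.

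1. *Setting 2 is played at least $nh$ times.* In the null each play costs $u/2$, so this has probability at most $2R_0/(nhu)\le1/8$. The event is determined by the first $n$ records, the outcomes of setting 1 and the algorithm's coins. Under $\mathsf Q$ its probability is thus at most $1/8+O(\kappa)$.

2. *The first $n$ records contain at least $S$ retirements.* The probability of a retirement is the total variation distance between $\ell_+$ and $\ell_-$, which is at most $\sqrt{e^{4\tau}-1}\le3\sqrt\tau$. Markov's inequality bounds the event by $6\sqrt\kappa$.

3. *Some prefix of one of the first $n$ batches has $|\ln(\ell_+/\ell_-)|>1$.* Given the sign, this log ratio has independent increments of size at most $5u$ and total drift at most $10\tau\le1/2$ in absolute value. Hoeffding's maximal inequality bounds the event by $2ne^{-1/(200\tau)}=O(n\tau^2)=O(\kappa^2)$.

For small $\kappa$, none of these occurs with probability at least $1/2$. So at each step, with probability at least $1/2$, the contexts are not exhausted and the current prefix has log ratio in $[-1,1]$.

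This last event is determined by the past observations and decisions. On it, each sign has posterior probability at least $1/4$, so either setting has conditional regret at least $u/8$. The regret averaged over the signs is at least $Ku/16$, and some choice of signs attains it. ∎

For the upper bound, we correlate each outcome only with a short window of preceding outcomes. Withdrawing a context can then bias only its last window.

Treat each setting separately, and let $y_{x,i}$ be its $i$-th outcome in context $x$. Its *candidates* are the numbers $\nu\in\{0,1/K,\dots,1\}$. Each candidate is tested with several sequences of weights, one weight per play. The first is $g\equiv1$. The others are indexed by the powers of two $n\le K$. With $h=\lceil nS^{-1/3}\rceil\le n$, they are
$$g_{x,i}=\frac1h\sum_{t=i-h}^{i-1}(y_{x,t}-\nu)\quad\text{if }n<i\le2n,\qquad g_{x,i}=0\quad\text{otherwise}.$$
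The candidate is permanently eliminated as soon as, for one of these sequences,
$$\Big|\sum g\,(y-\nu)\Big|>\sqrt{L\Big(1+\sum g^2\Big)}+1 .\tag{7}$$
The sums run over all plays of the setting so far.

---

**Algorithm: Short-Window Contextual Learning**

**Input:** $K$, $S$, $R_0$. Let $r$ be the least power of two with $r\ge S^{1/3}$.

**While** both settings have a surviving candidate:

1. If a setting has been played fewer than $r$ times in the current context, play it. Such a step is *forced*.
2. Otherwise let $f_k(a)$ be the smallest surviving candidate of $a$, and sample from (1) with $\gamma=K/R_0$.
3. Eliminate candidates by (7).

**Then** start the algorithm behind (2) afresh, with $\gamma=\sqrt{K/S}$.

---

**Lemma 6.** *Let $S\le K$. With probability at least $1-K^{-2}$, the unforced steps of the loop satisfy*
$$\sum_ke_k(a_k)^2\le CL^2S^{2/3}.$$
*On a context-free instance, with the same probability, the loop never ends and the sum is at most $CL^2$.*

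*Proof:* Write $\xi=y-\pi$ for the noise. For predictable weights $g\in[-1,1]$, the process $\exp(\lambda\sum g\xi-\lambda^2\sum g^2/8)$ is a supermartingale. Apply the maximal inequality with $\lambda=\pm2^{-i}\sqrt L$ for $0\le i<J$. Except with probability $2Je^{-L/2}$, this gives
$$\Big|\sum g\xi\Big|\le\sqrt{L\Big(1+\sum g^2\Big)}\quad\text{at all times}.\tag{8}$$
We require (8) for all tested weights and for the weights $(\pi(x,a)-\nu)\mathbf 1\{n<i\le2n\}$. We also require that any $t$ consecutive noise terms of one context and setting sum to at most $\sqrt{tL}$ in absolute value. By Hoeffding's inequality and a union bound, all of this holds with probability at least $1-K^{-2}$.

Omit the last step of the loop, which contributes at most 1. Fix a setting $a$ and a candidate $\nu$ that survives until that step. Let $\delta_x=\pi(x,a)-\nu$, and let $n_x$ be the number of plays of $a$ in context $x$. For each power of two $n$, define
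$$T_n=\sum_x\delta_x^2\big(\min(n_x,2n)-n\big)_+,\qquad V_n=n\sum_{x:\,n_x\ge n}\delta_x^2 .$$
Then $V_1\le S$ and $V_{2n}\le2T_n$.

Consider the weights indexed by $n$. Each nonzero weight is $\delta_x$ plus an average of $h$ noise terms, so $\sum g^2\le2T_n+2SnL/h$. Since $\nu$ survives, (7) and (8) give
$$\sum g\delta\le2\sqrt{L(1+2T_n+2SnL/h)}+1 .\tag{9}$$

For a context with $n_x>n$, put $n'=\min(n_x,2n)$. Exchanging the order of summation gives
$$\sum_{i=n+1}^{n'}g_{x,i}=(n'-n)\delta_x+\sum_{i=n+1}^{n'}\xi_{x,i}+\frac1h\sum_{t=1}^h\Big(\sum_{i=n-t+1}^{n}\xi_{x,i}-\sum_{i=n'-t+1}^{n'}\xi_{x,i}\Big).$$
The last term is at most $2\sqrt{hL}$ in absolute value. Multiply by $\delta_x$ and sum over these contexts. Using (8) and $\sum_{x:\,n_x>n}|\delta_x|\le\sqrt{SV_n/n}$, we obtain
$$\sum g\delta\ge T_n-\sqrt{L(1+T_n)}-2\sqrt{LSV_nh/n}.\tag{10}$$

Combine (9) and (10), and apply the arithmetic–geometric mean inequality. Since $S^{-1/3}\le h/n\le S^{-1/3}+1/n$,
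$$T_n\le\frac{V_n}8+CL\Big(\frac{Sh}n+\sqrt{\frac{Sn}h}\Big)\le\frac{V_n}8+CL\Big(S^{2/3}+\frac Sn\Big).$$
With $V_1\le S$ and $V_{2n}\le2T_n$, induction shows that both $V_n$ and $T_n$ are at most $CL(S^{2/3}+S/n)$. Unforced plays have index $i>r$, so they are counted by the $T_n$ with $n\ge r\ge S^{1/3}$. Their values of $\delta^2$ therefore sum to at most $CL^2S^{2/3}$.

After $t$ plays of $a$, both $\nu$ and $f_k(a)$ pass (7) with $g\equiv1$. Hence $(f_k(a)-\nu)^2\le CL/t$, and these terms sum to at most $CL^2$. Since $e_k(a)=\delta_{x_k}+\nu-f_k(a)$, the first claim follows.

On a context-free instance, the grid point nearest the true mean has $|\delta_x|\le1/K$, and by (8) it is never eliminated. Taking this point as $\nu$ gives the second claim. ∎

**Theorem 2.** *Consider two settings and $S$ reactive contexts, with $K\ge S^3$.*

*(a) If $R_0\ge\sqrt K$, every algorithm with context-free regret $R_0$ has worst-case regret at least $cKS^{2/3}/R_0$.*

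*(b) If $\sqrt K\le R_0\le S^{1/6}\sqrt K$, Short-Window Contextual Learning has context-free regret $CL^2R_0$ and worst-case regret at most $CL^2KS^{2/3}/R_0$.*

*Proof:* Part (a) is Lemma 5. For (b), the forced steps cost at most $2rS\le4S^{4/3}\le4\sqrt K$. By Lemmas 1 and 6, the unforced steps of the loop cost at most
$$4R_0+CL^2S^{2/3}K/R_0.$$
On context-free instances the factor $S^{2/3}$ is absent and, outside an event of probability $K^{-2}$, the loop never ends. In general, (2) bounds the regret after the loop by $CL\sqrt{SK}$. The stated range of $R_0$ gives both bounds. ∎

In particular, keeping the usual $\tilde O(\sqrt{SK})$ regret on tables raises the context-free regret to $\tilde\Theta(S^{1/6}\sqrt K)$.

### 3.2. Linear Models

With general features, a reactive rule can hide the relevance of context completely.

**Theorem 3.** *Consider two settings and reactive contexts.*

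*(a) For $4\le d\le\min(R_0,K)$ there is a model of dimension $d$ such that every algorithm with context-free regret $R_0$ has regret at least $cKd/R_0$ on some instance that the model fits exactly.*

*(b) For every model of dimension $d$ and every $R_0\in[\sqrt K,\sqrt{dK}]$, some algorithm has context-free regret $CLR_0$ and regret at most $CLKd/R_0$ on all instances that the model fits exactly.*

*Proof:* Part (b) is (2) with $\gamma=K/R_0$.

For (a), let $r=\lfloor d/2\rfloor-1$ and $u=r/(2048R_0)$. Contexts are vectors in $[-1,1]^{2r}$ with at most two nonzero entries. Use the features $\phi(x,1)=(1,0,\mathbf 0)$ and $\phi(x,2)=(0,1,x)/2$, padded with a zero if $d$ is odd.

Setting 1 has mean $(1+u)/2$. Setting 2 has mean $1/2$ in the null and $1/2+u\langle x,\sigma\rangle$ in the alternative, with $\sigma$ uniform on $\{\pm1\}^{2r}$. The model fits all these instances exactly.

Split the coordinates into $r$ pairs. The following rule is used in every instance. Compute the posterior of $\sigma$ from the history, as if the alternative held. Select the pair whose posterior marginal has the smallest Kullback–Leibler divergence from uniform. Present a vector $x$ supported on this pair, with $\|x\|_\infty=1$, that is orthogonal to the posterior mean.

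Given the history, setting 2 then succeeds with probability exactly $1/2$. So the history has the same law in the null as in the alternative averaged over $\sigma$. In both, the expected number of plays of setting 2 is at most $2R_0/u$.

The divergence of a Bernoulli$(1/2+v)$ law from a Bernoulli$(1/2)$ law is at most $4v^2$, and here $|v|\le2u$. By the chain rule, the mutual information between $\sigma$ and the history at any step is at most
$$16u^2\cdot2R_0/u=r/64 .$$
This mutual information is the expected divergence of the posterior from uniform. By subadditivity of entropy, that divergence is at least the sum of the divergences of the $r$ pair marginals. The selected pair thus has expected divergence at most $1/64$, and divergence at most $1/32$ with probability at least $1/2$.

In that case Pinsker's inequality gives each of its four sign patterns posterior probability at least $1/8$. One pattern has $\langle x,\sigma\rangle\ge1$ and another has $\langle x,\sigma\rangle\le-1$. Either setting therefore has conditional regret at least $u/16$. The regret averaged over $\sigma$ is at least $Ku/32\ge cKd/R_0$, and some $\sigma$ attains it. ∎

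## 4. CONCLUSIONS

For a fixed number of settings, a device facing exogenous contexts can select among finitely many linear descriptions of its environment at only a polylogarithmic cost in minimax regret. When contexts react, the same demand raises the exponent of the model size from $1/2$ to $2/3$ for tables and to $1$ for the hardest linear models, in the long-horizon ranges of Table 1. The assumption in [1] that a device does not influence contention and congestion thus determines how cheaply it can learn whether they matter.

We have not determined the optimal dependence on $N$. Our guarantees also require a listed model to approximate the recognition rates, and not merely the best decisions.
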